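# Variance-Reduced Policy Gradient for Model-free LQR: A Short Convergence Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the convergence theorem of Toso, Wang and Anderson for a Stochastic Variance-Reduced Policy Gradient (SVRPG) method for the Linear Quadratic Regulator (LQR). The theorem is false as printed, already for a controllable scalar system, so we prove a corrected version. It keeps the algorithm, the step-sizes and the linear rate, and each correction answers an explicit counterexample. The proof is a single weighted sum over one epoch, which gives both convergence and closed-loop stability.

## I. Introduction

Policy gradient methods solve the LQR problem globally, although its cost is non-convex [2]. In the model-free setting the gradient is estimated from cost values, using either one query (ZO1P) or two queries (ZO2P) per random direction [3], [4].

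Toso, Wang and Anderson [1] combine these estimators in a dual-loop method that makes two-point queries only once per epoch. Their main result, [1, Theorem 2], asserts linear convergence up to a residual that vanishes as the inner batch grows. The argument first establishes stability by matrix concentration and induction. It then follows the distance to the epoch's initial policy through a recursion with a time-dependent parameter. This leads to the following question:

*Can stability and convergence both be read off from one elementary inequality?*

**Our Contributions:**

- We prove such an inequality (Lemma 3). Stability (Theorem 1) and convergence (Theorem 2) follow at once. No result of [1] is used.
- We recover the rate of [1], with a smaller constant in its residual and an additional bias term of order $r^4$, where $r$ is the smoothing radius (Corollary 1).
- We show that the printed theorem fails for four separate reasons (Section V). One example also rules out the two-point complexity $\mathcal O(\log(1/\epsilon)^\beta)$, $\beta<1$, that [1] derives from it.

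**Main result overview:** We do not prove [1, Theorem 2] verbatim, since it is false. Table I lists the differences. There, $T$ is the epoch length, $\gamma_0=1-\eta\lambda/16$, and $\bar n$ is the batch threshold of [1]. The remaining symbols are defined in Sections II and III.

**Table I.** The printed and the corrected statement.

| | [1, Theorem 2] | Corollary 1 | Reason |
|---|---|---|---|
| Step-size | $\eta\le 1/(4h)$ | same | |
| Rate | $\gamma_0^{NT}$ | same | |
| Residual | $\frac{(120+192d^2)\mathcal B(r)}{\lambda n_2}$ | $\frac{8d^2\mathcal B(r)}{\lambda n_2}+\mathcal O(r^4)$ | Example 1 |
| Expectation | over all runs | over runs that stay in $\mathcal G$ | Example 2 |
| Outer batch | arbitrary | $n_1\ge n_2$ (Theorem 2 needs less) | Example 3 |
| Inner batch | $n_2\ge\bar n$ | same if $\eta\lambda T\le12$; in general $n_2\ge\bar n\gamma_0^{-T}/4$ | Example 4 |

### A. Related Work

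**Model-free LQR via Policy Gradient:** Gradient domination is due to Fazel et al. [2]. Stopping the iteration when it leaves a sublevel set follows Malik et al. [3], and Li and Xie [6] give a recent high-probability analysis. Those analyses keep each step within a local smoothness radius. Lemma 1 removes this requirement by applying the familiar continuity argument for gradient descent to a truncated cost.

**Stochastic Variance Reduction:** SVRG originates in [7]. Its non-convex analyses use a Lyapunov function with recursively defined coefficients [8], sub-epochs [9], or a tuned Young inequality [10] (see also [11]). The last of these is closest to [1].

Our proof needs none of these devices, but it borrows two known ideas. One is the polarized form of the descent inequality, as in [12]. The other is to charge an epoch's estimation error to its squared step lengths, as in [13]. Inexact outer-loop gradients were studied in [14].

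## II. Preliminaries

Norms and inner products are Frobenius unless marked otherwise. We write $\mathbb E[Z;\mathcal E]$ for the integral of $Z$ over the event $\mathcal E$.

### A. Discrete-time Linear Quadratic Regulator

Let $x_{\tau+1}=Ax_\tau+Bu_\tau$ and $u_\tau=-Kx_\tau$, with $K\in\mathbb R^{n_u\times n_x}$ and $d=n_xn_u$. For $Q,R\succ0$ and $\Sigma_0=\mathbb E x_0x_0^\top\succ0$, the cost
$$C(K)=\mathbb E\sum_{\tau\ge0}\left(x_\tau^\top Qx_\tau+u_\tau^\top Ru_\tau\right)$$
is finite exactly on the open set $\mathcal K$ of stabilizing gains. Let $K^*$ be its minimizer and put $\Delta(K)=C(K)-C(K^*)$.

**Assumption 1.** The initial gain $K_0$ is stabilizing.

To avoid a trivial case, let $\Delta_0:=\Delta(K_0)>0$. Fix $\xi\ge1$ and set $\mathcal G=\{K:\Delta(K)\le\xi\Delta_0\}$.

We quote two standard facts, which define the constants in the theorem. First, there is $\lambda>0$ with
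$$\lambda\Delta(K)\le\|\nabla C(K)\|^2\qquad(K\in\mathcal G);\tag{1}$$
see [2, Sec. 3]. Second, $C$ is real analytic on $\mathcal K$ and has compact sublevel sets [5, Sec. 3.4]. Hence, for some $r_0>0$, the closed $r_0$-neighborhood $\mathcal G^+$ of $\mathcal G$ lies in $\mathcal K$, and there is $h$ with
$$\|\nabla C(K)-\nabla C(K')\|\le h\|K-K'\|\qquad(K,K'\in\mathcal G^+).\tag{2}$$
Any valid $\lambda$ and $h$ may be used. The constant $h$ plays the role of $\bar h_{\rm grad}$ in [1], whose proofs also apply it to perturbed gains and to distant pairs. See also Remark 1.

### B. Zeroth-Order Gradient Estimation

Let $0<r\le r_0$, and let $U$ be uniform on the sphere $\|U\|=r$. The single-sample estimators are
$$\bar g(K)=\frac d{r^2}C(K+U)U,\qquad \tilde g(K)=\frac d{2r^2}\big(C(K+U)-C(K-U)\big)U.$$
As in the analysis of [1], the oracle returns exact costs and both estimators use the same radius. Since $U$ is symmetric, they have a common mean $m(K)$. Put
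$$b(r)=\max_{K\in\mathcal G}\|m(K)-\nabla C(K)\|,\qquad\mathcal B(r)=h^2r^2.$$

## III. The SVRPG Algorithm for Model-free LQR

**Algorithm 1** ([1, Algorithm 2]). Set $\tilde K^0=K_0$. For $n=0,\dots,N-1$:

1. Set $X_0=\tilde K^n$, and let $\tilde\mu$ be the average of $n_1$ independent samples of $\tilde g(X_0)$.
2. For $t=0,\dots,T-1$, draw $n_2$ fresh independent directions, let $\bar g_i$ use the $i$-th one, and set
$$v_t=\tilde\mu+\frac1{n_2}\sum_{i=1}^{n_2}\big(\bar g_i(X_t)-\bar g_i(X_0)\big),\qquad X_{t+1}=X_t-\eta v_t.$$
3. Set $\tilde K^{n+1}=X_T$.

The output is $K_{\rm out}=\tilde K^N$.

**Assumption 2** (as in [1]). For $K,K'\in\mathcal G$ and a common direction $U$, we have $\mathbb E\|\bar g(K)-\bar g(K')\|\le C_g\|K-K'\|$.

Define
$$\gamma_0=1-\frac{\eta\lambda}{16},\qquad\bar n=\max\Big\{96d^2,\ \frac{(3C_g^2+12h^2d^2)T^2}{h^2}\Big\}.$$
The assertion of [1, Theorem 2] is that $\eta\le1/(4h)$ and $n_2\ge\bar n$ imply
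$$\mathbb E\,\Delta(K_{\rm out})\le\gamma_0^{NT}\Delta_0+\frac{(120+192d^2)\,\mathcal B(r)}{\lambda n_2}.\tag{3}$$

## IV. Theoretical Guarantees

We begin with two auxiliary results. The first says that the usual quadratic upper bound holds for steps of any length, even destabilizing ones, once the cost is truncated.

**Lemma 1** (Truncated descent). For $K\in\mathcal G$ and every matrix $D$,
$$\min\{\Delta(K+D),\,\xi\Delta_0\}\le\Delta(K)+\langle\nabla C(K),D\rangle+\tfrac h2\|D\|^2.$$

*Proof.* See Appendix A.

Taking $K=K_0$ and $D=-\nabla C(K_0)/h$, and using (1), shows that $\lambda\le2h$. All rates $\gamma$ below are therefore positive.

**Lemma 2** (Bias and second moments). Let $K,K'\in\mathcal G$ and $L^2=C_g^2+d^2h^2$. Then:

- (a) $b(r)\le hr$, and $b(r)=\mathcal O(r^2)$ as $r\to0$.
- (b) $\mathbb E\|\tilde g(K)\|^2\le2d\|\nabla C(K)\|^2+\frac12d^2\mathcal B(r)$.
- (c) $\mathbb E\|\bar g(K)-\bar g(K')\|^2\le L^2\|K-K'\|^2$.

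*Proof.* See Appendix B.

**Remark 1.** The proof in [1] uses Assumption 2 in mean square. Under that reading, (c) holds with $L=C_g$. We then need (2) only in its local form, for $K\in\mathcal G$ and $\|K'-K\|\le r_0$. In Lemma 1, the local bound is chained along the segment.

Let $\mathcal E_n$ be the event that all iterates of the first $n$ epochs lie in $\mathcal G$, with $\mathcal E_0$ the sure event. Put
$$a_n=\mathbb E[\Delta(\tilde K^n);\mathcal E_n],\qquad\sigma^2=2b(r)^2+\frac{d^2\mathcal B(r)}{n_1}.$$

**Lemma 3** (One epoch). Let $1-\eta\lambda/4\le\gamma\le1$, and suppose that
$$0<\eta\le\frac1{2h},\qquad n_1\ge8dT\gamma^{-T},\qquad n_2\ge2(\eta LT)^2\gamma^{-T}.\tag{4}$$
Then
$$a_{n+1}+\gamma^T\xi\Delta_0\,\mathbb P(\mathcal E_n\setminus\mathcal E_{n+1})\le\gamma^Ta_n+\frac{\eta\sigma^2}2\sum_{t=0}^{T-1}\gamma^t.\tag{5}$$

*Proof.* See Appendix C.

**Proof Sketch:** Let $S$ be the expected sum of $\|\nabla C(X_t)\|^2+\|v_t\|^2$ over the epoch. After discounting, descent gains at least $\eta\gamma^TS/4$. Each of the $T$ estimation errors has mean square at most $\sigma^2+\gamma^TS/(2T)$ and enters with weight at most $\eta/2$. Thus $S$ cancels.

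### A. Stability Analysis

**Theorem 1** (Stability). If (4) holds with $\gamma=1$, then
$$\mathbb P(\mathcal E_N)\ge1-\frac1\xi\Big(1+\frac{NT\eta\sigma^2}{2\Delta_0}\Big).$$

*Proof.* Sum (5) over $n$ with $\gamma=1$, and use $a_0=\Delta_0$ and $a_N\ge0$. ∎

**Discussion:** Condition (4) for any $\gamma\le1$ implies (4) for $\gamma=1$, so Theorem 1 accompanies every result below. If $\xi=2/\delta$ and $r$ is small enough that $NT\eta\sigma^2\le2\Delta_0$, all iterates are stabilizing with probability at least $1-\delta$.

This statement differs from [1, Theorem 1]. It does not require $\eta=\mathcal O(r^2)$, but its confidence level is set through $\xi$, on which $h$ and $C_g$ depend.

### B. Convergence Analysis

**Theorem 2** (Convergence). If (4) holds for some $\gamma\in[1-\eta\lambda/4,\,1)$, then
$$\mathbb E[\Delta(K_{\rm out});\mathcal E_N]\le\gamma^{NT}\Delta_0+\frac{\eta\sigma^2}{2(1-\gamma)}.$$

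*Proof.* Drop the probability term in (5) and iterate. This gives $a_N\le\gamma^{NT}\Delta_0+\frac{\eta\sigma^2}2\sum_{j<NT}\gamma^j$. ∎

**Corollary 1** (Corrected form of (3)). Let $\eta\le1/(4h)$ and $n_1\ge n_2\ge\bar n\gamma_0^{-T}/4$. Then
$$\mathbb E[\Delta(K_{\rm out});\mathcal E_N]\le\gamma_0^{NT}\Delta_0+\frac{8d^2\mathcal B(r)}{\lambda n_2}+\frac{16\,b(r)^2}\lambda.\tag{6}$$
If $\eta\lambda T\le12$, the condition on $n_2$ follows from the original condition $n_2\ge\bar n$.

*Proof.* We have $\bar n\ge d^2\max\{96,12T^2\}\ge32dT$ and $\bar n\ge3L^2T^2/h^2\ge8(\eta LT)^2$. So (4) holds with $\gamma=\gamma_0$. The residual in Theorem 2 is then $8\sigma^2/\lambda$, and $n_1\ge n_2$ gives (6). If $\eta\lambda T\le12$, Bernoulli's inequality gives $\gamma_0^T\ge1/4$. ∎

**Corollary 2** (Two-point oracle complexity). Let $0<\epsilon\le\Delta_0$, $\eta\le1/(2h)$ and $\eta\lambda T\le12$. Choose
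$$n_1=32dT,\quad n_2\ge8(\eta LT)^2,\quad r^2\le\frac{\lambda\epsilon}{(32+d)h^2},\quad N=\Big\lceil\frac{16\log(2\Delta_0/\epsilon)}{\eta\lambda T}\Big\rceil.$$
Then $\mathbb E[\Delta(K_{\rm out});\mathcal E_N]\le\epsilon$, using $Nn_1=\mathcal O\big(\frac d{\eta\lambda}\log\frac{2\Delta_0}\epsilon\big)$ two-point queries.

*Proof.* Since $\gamma_0^T\ge1/4$, Theorem 2 applies with $\gamma=\gamma_0$. Its first term is at most $\epsilon/2$. By Lemma 2(a), its second term is at most $(16+d/4)h^2r^2/\lambda\le\epsilon/2$. ∎

**Discussion:** The proof in [1] treats the iterates as lying in $\mathcal G$ surely. When they do, the left sides of (3) and (6) coincide. The right side of (6) is at most that of (3) whenever $n_2b(r)^2\le11d^2\mathcal B(r)$.

We claim no polylogarithmic bound on the number of one-point queries, because $C_g$ depends on $r$. In Example 4 below, comparing the gains $0$ and $1$ gives $C_g\ge1/r$.

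## V. Counterexamples

Three steps in [1, Appendix F] are invalid:

- The variance bound treats $n_2$ summands as independent and centered, although they share both the bias and $\tilde\mu$ (Examples 1 and 3).
- A high-probability stability statement is used as if it held surely (Example 2).
- Discount factors are removed from negative terms in the final summation (Example 4).

Below, $h$, $\lambda$ and $C_g$ are any valid constants, and $\eta\le1/(4h)$.

**Example 1** (The bias does not average out). Take $A=B=Q=\Sigma_0=1$ and $R=2$. On $\mathcal K=(0,2)$,
$$C(k)=-2+\frac1{2k}+\frac9{2(2-k)},\qquad\Delta(k)=\frac{(2k-1)^2}{k(2-k)}.$$
Since $U=\pm r$, the two-point estimator is deterministic:
$$\tilde g(k)=m(k)=\frac{C(k+r)-C(k-r)}{2r}=\frac9{2((2-k)^2-r^2)}-\frac1{2(k^2-r^2)}.$$
It vanishes at the point $k_r\in(\frac12,1)$ with $(2k_r-1)(k_r+1)=2r^2$, and
$$\Delta(k_r)=\frac{4r^4}{(k_r+1)^2k_r(2-k_r)}\ge r^4.$$

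Let $r$ be small enough that $k_r$ lies in the interval $\mathcal G$, and let $T=1$. The one-point terms cancel, so the algorithm is $k\mapsto k-\eta m(k)$ for all $n_1,n_2$. Strict convexity and (2) give $0<m'\le h$ on $\mathcal G$. The iterates therefore stay in $\mathcal G$ and converge monotonically to $k_r$.

As $N,n_2\to\infty$, the left side of (3) tends to $\Delta(k_r)\ge r^4$, while the right side tends to zero. So (3) is false, and the last term of (6) has the correct order in $r$. Here $\eta$ and $r$ may be arbitrarily small and $n_1$ arbitrarily large, so adding the hypotheses of [1, Theorem 1] does not help.

**Example 2** (The unrestricted expectation can be infinite). Use the same system with $N=1$, $T=2$ and $\eta$ fixed. As $r\to0$, $X_1$ tends to $K_0-\eta C'(K_0)$, whose cost is strictly below $C(K_0)$ by Lemma 1.

With probability $2^{-n_2}$, all directions at step $t=1$ equal $+r$. In that case
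$$v_1=m(K_0)+\frac{C(X_1+r)-C(K_0+r)}r\longrightarrow-\infty\qquad(r\to0).$$
For small $r$, the output is thus destabilizing with positive probability. Hence $\mathbb E\Delta(K_{\rm out})=\infty$ for all $n_1,n_2$.

The remaining examples use $A=0$, $B=0$, and identity matrices $Q,R,\Sigma_0$. This system is degenerate, but its optimal cost is finite, as [1] requires. Every gain is stabilizing, $\Delta(K)=\|K\|^2$, $m(K)=2K$, and $b(r)=0$.

**Example 3** (The outer batch). Let $d\ge2$ and $e=\tilde\mu-2X_0$. Here $\tilde g(K)=2d\langle K,U\rangle U/r^2$. Given $X_0$, the error $e$ is therefore centered, with mean square $4(d-1)\|X_0\|^2/n_1$.

The conditional means $Y_t=\mathbb E[X_t\mid X_0,e]$ satisfy $Y_{t+1}=Y_t-\eta(2Y_t+e)$. So $Y_T=\alpha X_0-(1-\alpha)e/2$, where $\alpha=(1-2\eta)^T$. Jensen's inequality and minimization over $\alpha$ give
$$\mathbb E\big[\|X_T\|^2\mid X_0\big]\ge\Big(\alpha^2+(1-\alpha)^2\frac{d-1}{n_1}\Big)\|X_0\|^2\ge\frac{\|X_0\|^2}{1+n_1/(d-1)}.$$
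Consequently, for all $T,n_2,\eta,r$,
$$\mathbb E\Delta(K_{\rm out})\ge\Delta_0\Big(1+\frac{n_1}{d-1}\Big)^{-N}\ge\Delta_0\exp\Big(-\frac{Nn_1}{d-1}\Big).$$

Letting $n_2\to\infty$ shows that (3) requires $n_1\ge(d-1)(\gamma_0^{-T}-1)$. Moreover, $\mathbb E\Delta(K_{\rm out})\le\epsilon$ requires $Nn_1\ge(d-1)\log(\Delta_0/\epsilon)$ two-point queries. This contradicts [1, Corollary 2].

**Example 4** (The inner batch). Let $d=N=K_0=1$ and $\eta=r/2$. Choose $r\le\min\{\frac12,\frac1{2h}\}$ so small that $312\,\mathcal B(r)/\lambda\le1/32$. The outer estimate is exact, and
$$X_{t+1}=(1-r)X_t+\tfrac12(1-X_t^2)s_t,$$
where $s_t$ is the average of $n_2$ independent random signs. Since $|x|+\frac12(1-x^2)\le1$, the run stays in $[-1,1]\subseteq\mathcal G$.

With $y_t=\mathbb EX_t^2$, Jensen's inequality gives
$$y_{t+1}\ge\frac{y_t}4+\frac{(1-y_t)^2}{4n_2}\ge\frac1{16n_2},$$
where the last step considers $y_t\ge\frac12$ and $y_t<\frac12$ separately. Thus (3) requires $n_2\ge\gamma_0^{-T}/32$. The threshold $\bar n$ grows only quadratically in $T$, so it is insufficient for long epochs.

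## VI. Conclusions and Future Work

A truncated descent inequality and one weighted sum give both stability and linear convergence of SVRPG. The rate stated in [1] holds on runs that stay in $\mathcal G$, once the smoothing bias is retained and both batches scale with the contraction demanded of an epoch. The sub-logarithmic two-point complexity does not hold for this algorithm. We have not determined whether the polynomial factors of $T$ in (4) can be reduced.

## Appendix

### A. Proof of Lemma 1

Let $q(s)=\Delta(K)+s\langle\nabla C(K),D\rangle+\frac h2s^2\|D\|^2$. We may assume $q(1)\le\xi\Delta_0$, since otherwise there is nothing to prove. By convexity, $q\le\xi\Delta_0$ on $[0,1]$.

As long as the segment from $K$ to $K+sD$ lies in $\mathcal G^+$, Taylor's formula and (2) give $\Delta(K+sD)\le q(s)\le\xi\Delta_0$. So that segment in fact lies in $\mathcal G$, and it can never reach the boundary of $\mathcal G^+$. The bound therefore holds up to $s=1$. ∎

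### B. Proof of Lemma 2

Parts (a) and (b) are standard; see [15], [16].

(a) The divergence theorem gives $m(K)=\mathbb E\nabla C(K+V)$, with $V$ uniform in the ball of radius $r$. Thus (2) gives $b(r)\le hr$. Since $\mathbb EV=0$ and the third derivatives of $C$ are bounded on $\mathcal G^+$, Taylor's formula gives $b(r)=\mathcal O(r^2)$.

(b) By (2), $\frac12(C(K+U)-C(K-U))$ differs from $\langle\nabla C(K),U\rangle$ by at most $hr^2/2$. Hence
$$\|\tilde g(K)\|^2\le\frac{d^2}{r^2}\Big(2\langle\nabla C(K),U\rangle^2+\frac{h^2r^4}2\Big).$$
Take expectations, using $\mathbb E\langle G,U\rangle^2=r^2\|G\|^2/d$ for any fixed $G$.

(c) Let $Z(V)=\frac dr|C(K+V)-C(K'+V)|$ for $\|V\|\le r$, so that $Z(U)=\|\bar g(K)-\bar g(K')\|$. By (2), $Z$ is Lipschitz with constant $\frac drh\|K-K'\|$. Thus
$$\operatorname{var}Z(U)\le\mathbb E\big(Z(U)-Z(0)\big)^2\le d^2h^2\|K-K'\|^2.$$
Add $(\mathbb EZ(U))^2\le C_g^2\|K-K'\|^2$, which is Assumption 2. ∎

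### C. Proof of Lemma 3

Consider the epoch that starts at $X_0=\tilde K^n$. Call $t$ *live* if $X_t$ and all earlier iterates of the run lie in $\mathcal G$. For live $t$, put $f_t=\Delta(X_t)$ and $G_t=\nabla C(X_t)$. Otherwise set $f_t$, $G_t$ and $v_t$ to zero. Let $\chi_t$ indicate that $t$ is live and $t+1$ is not. Finally, put
$$S=\sum_{t<T}\mathbb E\big(\|G_t\|^2+\|v_t\|^2\big),$$
which is finite because $\mathcal G^+$ is compact.

**1) Descent.** For live $t$, we have $f_{t+1}+\xi\Delta_0\chi_t=\min\{\Delta(X_{t+1}),\xi\Delta_0\}$. Apply Lemma 1 with $D=-\eta v_t$, and use $h\eta\le\frac12$ and $2\langle G,v\rangle=\|G\|^2+\|v\|^2-\|v-G\|^2$. This gives
$$
\begin{aligned}
f_{t+1}+\xi\Delta_0\chi_t&\le f_t-\tfrac\eta2\|G_t\|^2-\tfrac\eta4\|v_t\|^2+\tfrac\eta2\|v_t-G_t\|^2\\
&\le\gamma f_t-\tfrac\eta4\big(\|G_t\|^2+\|v_t\|^2\big)+\tfrac\eta2\|v_t-G_t\|^2,
\end{aligned}\tag{7}
$$
where the second line uses (1) and $\gamma\ge1-\eta\lambda/4$. If $t$ is not live, all terms vanish, so (7) always holds.

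**2) Estimation error.** For live $t$, write
$$v_t-G_t=\big(m(X_t)-G_t\big)+e+\zeta_t,\qquad e=\tilde\mu-m(X_0).$$
Condition on everything drawn before step $t$, including $\tilde\mu$. The first two terms are then fixed, and $\zeta_t$ is an average of $n_2$ independent centered copies of $\bar g(X_t)-\bar g(X_0)$. By Lemma 2(c), the conditional mean of $\|v_t-G_t\|^2$ is at most
$$2b(r)^2+2\|e\|^2+\frac{L^2}{n_2}\|X_t-X_0\|^2.$$

If $t$ is live, then $\mathcal E_n$ holds and all earlier steps are live. Cauchy–Schwarz and Lemma 2(b) give, respectively,
$$\|X_t-X_0\|^2\le\eta^2T\sum_{s<T}\|v_s\|^2,\qquad 2\,\mathbb E[\|e\|^2;\mathcal E_n]\le\frac{4d\,\mathbb E\|G_0\|^2+d^2\mathcal B(r)}{n_1}.$$
Therefore, by (4),
$$\mathbb E\|v_t-G_t\|^2\le\sigma^2+\frac{4d}{n_1}\mathbb E\|G_0\|^2+\frac{\eta^2L^2T}{n_2}\sum_{s<T}\mathbb E\|v_s\|^2\le\sigma^2+\frac{\gamma^T}{2T}S.\tag{8}$$

**3) Summation.** Multiply (7) by $\gamma^{T-1-t}\in[\gamma^T,1]$, take expectations, and sum over $t<T$. The terms $f_t$ telescope, and (8) yields
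$$\mathbb Ef_T+\gamma^T\xi\Delta_0\sum_{t<T}\mathbb E\chi_t\le\gamma^T\mathbb Ef_0-\frac{\eta\gamma^T}4S+\frac{\eta\gamma^T}4S+\frac{\eta\sigma^2}2\sum_{t<T}\gamma^t.$$
Since $\mathbb Ef_0=a_n$, $\mathbb Ef_T=a_{n+1}$ and $\sum_t\mathbb E\chi_t=\mathbb P(\mathcal E_n\setminus\mathcal E_{n+1})$, this is (5). ∎
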